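\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\unsat}{\mathrm{unsat}}
\newcommand{\Dem}{\mathrm{Dem}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\zone}{\mathrm{zone}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{A complexity dichotomy for barter exchanges\\ with cycle length constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearing a barter exchange means packing short vertex-disjoint cycles in a
compatibility digraph. On arbitrary digraphs this is hard to approximate. In a
given market, however, the digraph is produced by a fixed rule that compares a
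donor with a patient. We classify all such rules with bounded integer transplant
values, in the model where any donor may be paired with any patient and all
trades are cycles.

The answer depends only on the size of the largest triangular submatrix of the
rule. If this size is finite, cycles of bounded length achieve the unrestricted
optimum, and local search finds an exact optimum in cubic time for every length
cap. If it is infinite, no cap achieves the unrestricted optimum in all pools,
and for every cap $L\ge3$ clearing is \textsc{NP-hard} to approximate within
some constant factor greater than one. Thus, unless $\mathrm{P}=\mathrm{NP}$, a
market is easy to clear exactly when short cycles suffice in it.

For example, kidney exchange by cycles is solvable in polynomial time if each
donor carries, and each patient rejects, a bounded number of antigens from an
unlimited universe. In contrast, three-way exchange is hard to approximate when
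compatibility compares a single number, such as the size of a liver graft.
\end{abstract}

\section{Introduction}

In a kidney exchange, each patient arrives with a donor, and pairs trade donors
along cycles. The operations of one cycle take place together, so its length is
capped by a number $L$. Finding the best set of disjoint cycles is a matching
problem when $L=2$ or when there is no cap. For $L=3$ it is \textsc{NP-hard}
\cite{ABS} and \textsc{APX-hard} \cite{BMR}. For fixed large $L$, algorithms for
set packing give the approximation ratio $(\frac14+o(1))L$ \cite{HM}.

Luo, Tang, Wu and Zeng \cite{LTWZ} proved explicit inapproximability ratios for
this problem. They also found that very simple algorithms are almost optimal on
pools simulated from medical data, and they asked about the complexity of
clearing in related markets. Their two findings concern different inputs. A
reduction may draw any digraph it likes, whereas a market can only produce the
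digraphs that its compatibility rule allows. So which rules make clearing hard?

A positive answer is known for rules with finitely many types of participant.
Roth, S\"onmez and \"Unver \cite{RSU} showed that, in large pools governed by
blood type alone, cycles of length four suffice. Dickerson et al.~\cite{DKPS}
gave a polynomial algorithm when participants are described by a constant number
of attributes, and the problem is fixed-parameter tractable in the number of
vertex types \cite{XW,MD,HLSS}. These results do not cover rules with
unboundedly many types, such as tissue typing over a growing list of antigens,
or the size comparison used in liver exchange \cite{ESU}.

In this paper we answer the question for every rule. We call a rule a
\emph{market}, and view it as a possibly infinite matrix whose rows are donor
profiles and whose columns are patient profiles. The entries are transplant
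values in $\{0,\dots,W\}$, where $0$ means incompatible. For $W=1$, the
\emph{triangular rank} of the market is the largest size of a submatrix that,
after reordering, has ones on the diagonal and zeros above it. For larger $W$ we
take the maximum over all thresholds on the values. We write \emph{rank} for
short; it is not the linear-algebraic rank.

\subsection{Our contribution}

Let $\OPT_L$ be the optimal weight with cap $L$, and $\OPT_\infty$ the optimal
weight with no cap. A pool may combine donor and patient profiles freely, and
$n$ denotes its number of pairs.

\begin{theorem}\label{thm:main}
Let $\M$ be a market with values in $\{0,\dots,W\}$.
\begin{enumerate}
\item[(a)] If $\M$ has finite rank $r$, then $\OPT_L=\OPT_\infty$ in every pool
for all $L\ge W4^r$. For every $L$, an optimal exchange can be found in time
$f(r,W)\,n^3$, where $f$ is computable.
\item[(b)] If $\M$ has infinite rank, then for every $L$ some pool has
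$\OPT_L<\OPT_\infty$. For every $L\ge3$ it is \textsc{NP-hard} to approximate
$\OPT_L$ in $\M$ within a factor $1+\epsilon_L/W$, where $\epsilon_L>0$ depends
only on $L$.
\end{enumerate}
\end{theorem}

The theorem has the following consequences.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, three properties of a market coincide:
some finite cap never loses welfare; clearing is polynomial for every cap;
three-way clearing has a polynomial time approximation scheme. In particular, no
market is \textsc{NP-hard} to clear and yet admits such a scheme.
\item For exchanges by cycles, the number of types is not what governs
tractability. A market with $t$ donor profiles has rank at most $t$, but a
market of bounded rank can have infinitely many different profiles. Kidney
exchange with bounded antigen lists is an example (Corollary~\ref{cor:kidney}).
\item One ordered attribute is enough for hardness, since the rule ``the graft
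is at least as large as the patient needs'' has infinite rank. With blood types
added, hardness holds even if every pair in the pool is incompatible
(Corollary~\ref{cor:liver}).
\end{enumerate}

The main step for (a) shows that a suboptimal exchange can always be improved by
rearranging a bounded number of pairs. It replaces types by classes that depend
on the current exchange. The difficulty in (b) is that a size comparison creates
about half of all possible arcs, so a reduction cannot avoid unwanted cycles. We
control them by starting from constraints that are arranged along increasing
maps.

Theorem~\ref{thm:main} is a classification and does not give a practical
algorithm: our bound on $f$ is enormous, and $\epsilon_L$ is tiny. As in
\cite{LTWZ}, chains started by altruistic donors are not considered.

\section{Preliminary}

\subsection{Markets and the clearing problem}

A \emph{market} is a function $w:\mathcal D\times\mathcal P\to\{0,\dots,W\}$,
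where $\mathcal D$ and $\mathcal P$ are arbitrary sets of donor and patient
profiles. A \emph{pool} is a finite set of pairs, where pair $v$ has profiles
$(d_v,p_v)\in\mathcal D\times\mathcal P$. Profiles may repeat. The \emph{graph}
of the pool has weights $w(u,v)=w(d_u,p_v)$ for $u\ne v$ and $w(v,v)=0$. Its
arcs are the ordered pairs of positive weight.

An \emph{$L$-exchange} is a set of vertex-disjoint cycles with lengths between
$2$ and $L$. Its weight is the total weight of its arcs. The problem
\textsc{Max-Weight-$L$-Exchange} in $\M$ asks for a heaviest $L$-exchange, given
the graph of a pool of $\M$. For $W=1$ it is called
\textsc{Max-Size-$L$-Exchange}.

\begin{definition}
A \emph{staircase} of length $t$ consists of $d_1,\dots,d_t$, of
$p_1,\dots,p_t$ and of a level $\theta\in\{1,\dots,W\}$ such that
\[
w(d_i,p_i)\ge\theta\ \text{ for all } i,\qquad w(d_i,p_j)<\theta\ \text{ for all } i<j.
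\]
The \emph{rank} of a market is the supremum of the lengths of its staircases.
The rank of a weighted graph is defined in the same way, with vertices in place
of profiles.
\end{definition}

Staircases are the \emph{semi-ladders} of \cite{FPST} for the complementary
relation. We record one fact for each side of the dichotomy.

\begin{lemma}\label{lem:graphrank}
If $\M$ has rank $r$, then the graph of each of its pools has rank at most $2r$.
\end{lemma}

\step{Proof.} Take a staircase $u_1,\dots,u_t$, $v_1,\dots,v_t$ in the graph.
The $u_i$ are distinct, and so are the $v_i$. Join indices $i<j$ if $u_i=v_j$.
Each index has at most one larger and one smaller neighbour, so this gives a
union of paths. Some $t/2$ indices are therefore pairwise unjoined, and their
profiles form a staircase in $\M$. \qed

\begin{lemma}\label{lem:normal}
If $\M$ has infinite rank, there are values $\alpha<\beta$ and $\gamma\le\beta$
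with the following property. For every $N$ there are profiles $d_1,\dots,d_N$ and
$p_1,\dots,p_N$ such that $w(d_i,p_j)$ equals $\alpha$ if $i<j$, equals $\beta$
if $i=j$, and equals $\gamma$ if $i>j$.
\end{lemma}

\step{Proof.} By the pigeonhole principle and Ramsey's theorem, long staircases
contain long staircases that are constant above, on and below the diagonal. One
triple $(\alpha,\beta,\gamma)$ of constants occurs for arbitrarily large
lengths, and it has $\alpha<\beta$. If $\gamma>\beta$, pass to the profiles
$d_{2i}$ and $p_{2i-1}$, whose triple is $(\alpha,\gamma,\gamma)$. \qed

\subsection{Known results}

A partial map $g$ on a linearly ordered set is \emph{increasing} if $x<y$
implies $g(x)<g(y)$ whenever both are defined. Such a map is injective, and its
inverse is increasing. We use the explicit monotone expanders of \cite{BY} in
the following form. (The finitely many small $N$ are covered by adding the map
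$i\mapsto i+1$.)

\begin{theorem}[Bourgain and Yehudayoff \cite{BY}]\label{thm:BY}
There are constants $d_0$ and $c_0>0$ such that, for every $N$, one can
construct in time polynomial in $N$ a list of $d_0$ increasing partial maps $g$
on $\{1,\dots,N\}$ with this property: for every set $S$ of size at most $N/2$,
at least $c_0|S|$ of the pairs $(i,g(i))$ have exactly one end in $S$.
\end{theorem}

Two functions are \emph{$\delta$-close} if they differ on at most a $\delta$
fraction of their domain. All random choices below are uniform.

\begin{theorem}[Arora et al.~\cite{ALMSS}]\label{thm:ldt}
There are constants $C_0\ge10$ and $0<\delta_0\le\frac1{20}$ such that the
following holds for primes $p\ge C_0D^3$ and $\delta\le\delta_0$. Let
$A:\F_p^m\to\F_p$, and for $z,\omega\in\F_p^m$ let $g_{z,\omega}$ be a
univariate polynomial of degree at most $D$. If
$\Pr_{z,\omega,t}[g_{z,\omega}(t)\ne A(z+t\omega)]\le\delta$, then $A$ is
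$2\delta$-close to a polynomial of total degree at most $D$.
\end{theorem}

The same holds for vector-valued $A$, with $4\delta$ in place of $2\delta$.
Indeed, each linear combination $\lambda\cdot A$ is $2\delta$-close to a
polynomial $P_\lambda$. The polynomials $P_\lambda+P_\mu$ and $P_{\lambda+\mu}$
are $6\delta$-close, hence equal. So $P_\lambda=\lambda\cdot\hat A$ for a vector
$\hat A$ of polynomials. Wherever $A\ne\hat A$, at least half of all $\lambda$
have $\lambda\cdot A\ne\lambda\cdot\hat A$, and averaging over $\lambda$ gives
the claim.

\begin{theorem}[Bellare et al.~\cite{BCHKS}]\label{thm:blr}
If $A:\F_2^m\to\F_2$ satisfies $\Pr_{x,y}[A(x)+A(y)\ne A(x+y)]\le\delta$, then
$A$ is $\delta$-close to a linear function.
\end{theorem}

\begin{theorem}[Steinitz lemma \cite{GS}]\label{thm:steinitz}
In any norm on $\mathbb R^d$, vectors of norm at most $1$ with sum zero can be
ordered so that every partial sum has norm at most $d$.
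\end{theorem}

\section{Gap-Monotone-CSP}\label{sec:csp}

This section prepares the gap problem from which we reduce. It is a form of the
PCP theorem in which constraints access variables through a constant number of
increasing maps.

\begin{definition}
A \emph{$(k,s)$-network} has a finite linearly ordered vertex set $V$ and
increasing partial maps $f_0,f_1,\dots,f_k$ on $V$, where $f_0$ is the identity.
Vertices receive labels from $\Sigma=\{0,1\}^b$, where $b\le s$. Each vertex $v$
has a Boolean circuit $C_v$ of size at most $s$, which reads the labels of those
$f_j(v)$ that are defined. We write $\unsat$ for the least fraction of rejecting
circuits over all labellings.
\end{definition}

\begin{theorem}\label{thm:pcp}
There are constants $k$, $s$ and $\epsilon>0$ such that it is \textsc{NP-hard}
to distinguish $(k,s)$-networks with $\unsat=0$ from those with
$\unsat\ge\epsilon$.
\end{theorem}

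We know of no published proof, so we give one. It follows the composition scheme
of \cite{AS,ALMSS}, with the vanishing test of \cite{BS} and the long code of
\cite{BGS}. We arrange that all queries are invariant under translation. Degrees
are reduced with expanders as in \cite{PY}; Dvir and Wigderson \cite{DW}
observed that such a replacement can preserve monotonicity.

A \emph{translation verifier} over a network is given by a group $Z=\F_p^m$,
finite sets $\Omega$ and $T$, and \emph{shifts} $\sigma_i(v,\omega,t)\in Z$ for
$1\le i\le q$. A proof consists of a table $A_v$ on $Z$ and a table $B_v$ on
$\Omega\times Z$ for each $v\in V$, with entries of at most $s'$ bits. For each
$(v,\omega,z,t)\in V\times\Omega\times Z\times T$ there is a \emph{test}. This
is a circuit of size at most $s'$ that reads $B_v(\omega,z)$ and the entries
\[
A_{f_j(v)}\bigl(z+\sigma_i(v,\omega,t)\bigr),\qquad 1\le i\le q,\quad 0\le j\le k .
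\]
The circuit may depend on $z$, but the shifts may not. Here and below, indices
$j$ with $f_j(v)$ undefined are skipped. For a verifier, $\unsat$ is the least
fraction of rejecting tests over all proofs.

We call a transformation \emph{faithful} if it preserves $\unsat=0$ and
decreases $\unsat$ by at most a constant factor. In this section, constants may
depend on $k$ and $q$ only.

\begin{lemma}\label{lem:unroll}
A translation verifier can be faithfully transformed into an
$(O(1),O(s'))$-network, in time polynomial in $|V|$, $|\Omega|$, $|T|$, $(mp)^m$
and $s'$.
\end{lemma}

\step{Proof.} Translations of $\F_p^m$ are not increasing, but translations of
$\mathbb Z^m$ are increasing in the lexicographic order. We therefore repeat
each table periodically over a box.

\step{Construction:} Let $Y=\{0,\dots,p-1\}^m$, and write $[z]\in Y$ for the
representative of $z$ modulo $p$. Let $X_0=\{0,\dots,mp-1\}^m$ and
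$X=\{0,\dots,(m+1)p-1\}^m$, so that $|X|<3|X_0|$. The new vertices are the
tuples $(t,\omega,y,v,x)\in T\times\Omega\times Y\times V\times X$, ordered
lexicographically. A label has an $A$-part and a $B$-part. The circuit at
$(t,\omega,y,v,x)$ makes three checks.
\begin{enumerate}
\item The $A$-part does not change when a map of the expander on
$T\times\Omega\times Y$ (Theorem~\ref{thm:BY}) is applied to $(t,\omega,y)$.
\item The $B$-part does not change when a map of the expander on $T$ is applied
to $t$.
\item If $x\in X_0$, the test $(v,\omega,x+y\bmod p,t)$ accepts. Its $B$-entry
is the vertex's own $B$-part, and its entry $(i,j)$ is the $A$-part of
\[
\bigl(t,\ \omega,\ y,\ f_j(v),\ x+[y+\sigma_i(v,\omega,t)]\bigr).
\]
\end{enumerate}
The maps in checks 1 and 2 are increasing. The map $(i,j)$ in check 3 fixes
$(t,\omega,y)$, is increasing in $v$, and translates $x$ once $(t,\omega,y,v)$
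is fixed. So it is increasing too. In total there are $2d_0+q(k+1)$ maps.

\step{Completeness:} Given a proof that passes all tests, use the parts
$A_v(x\bmod p)$ and $B_v(\omega,x+y\bmod p)$.

\step{Soundness:} Suppose a $\delta$ fraction of the circuits reject. Let
$a(v,x)$ be a most frequent $A$-part among the vertices with given $(v,x)$. Let
$b(\omega,y,v,x)$ be a most frequent $B$-part among those with given
$(\omega,y,v,x)$. Every other value occupies at most half of its expander. By
Theorem~\ref{thm:BY}, at most a $2d_0\delta/c_0$ fraction of the vertices
deviate from $a$, and the same holds for $b$. Check 3 reads each vertex at most
$q(k+1)$ times. So, when the values $a$ and $b$ are used throughout, check 3
fails at an $O(\delta)$ fraction of the vertices with $x\in X_0$.

Fix one $x\in X_0$ for which this fraction is $O(\delta)$, and put
\[
A_v(z)=a(v,x+[z-x]),\qquad B_v(\omega,z)=b(\omega,[z-x],v,x).
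\]
For this proof, the test $(v,\omega,z,t)$ is exactly check 3 at
$(t,\omega,[z-x],v,x)$. Hence only an $O(\delta)$ fraction of the tests reject.
\qed

\begin{lemma}\label{lem:polylog}
For $s\ge4$, a $(k,s)$-network can be faithfully transformed into an
$(O(1),(\log s)^{O(1)})$-network, in time polynomial in $|V|$ and $s$.
\end{lemma}

\step{Proof.} We build a translation verifier and apply Lemma~\ref{lem:unroll}.

\step{Construction:} Let $h=\lceil\log_2 s\rceil$,
$m=2\lceil\log s/\log h\rceil$ and $D=3mh$. Choose a prime $p$ between $C_0D^3$
and $4C_0D^3$. Then $p=(\log s)^{O(1)}$ and $(mp)^m=s^{O(1)}$. Let
$I=\{0,\dots,h-1\}\subseteq\F_p$, let $e_1,\dots,e_m$ be the unit vectors, and
let $e_0=0$. The grid $I^{m/2}$ has a Hamiltonian path, with at least $s$
points. So $I^m$ contains an $s\times s$ array of \emph{cells} in which
neighbours in a row or column differ by some $\pm e_i$.

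Assume that $C_v$ consists of input, constant and NAND gates. The \emph{triple}
of a gate lists its output and its two inputs, with unused entries zero. In the
array of $v$, cell $(i,j)$ is meant to hold seven bits: the triple of gate $i$,
the triple of gate $j$, and bit $j$ of the label of $v$. We impose the following
equations.
\begin{itemize}
\item All entries are $0$ or $1$. The first triple is constant along rows. The
second triple and the label bit are constant along columns.
\item In cell $(i,i)$ the two triples agree and obey gate $i$. The final gate
outputs $1$.
\item If gate $j$ feeds gate $i$, the corresponding output and input agree in
cell $(i,j)$.
\item If gate $i$ reads bit $j$ of the label of $u$, its output in cell $(i,j)$
equals the label bit in cell $(i,j)$ of the array of $u$.
\end{itemize}
If the equations of all vertices $f_j(v)$ hold, then $C_v$ accepts the labels
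stored in their arrays.

Each equation has degree at most $2$ and can be attached to a cell $z$ so that
it involves only the cells $z+e_0,\dots,z+e_m$. After padding with $0=0$, every
point of $I^m$ has the same constant number of equations. Interpolate the
coefficients of the $l$-th equation over $I^m$. This gives a polynomial
$Q_{v,l}(z;\xi)$ of degree at most $mh$ in $z$ and at most $2$ in the array
entries $\xi$.

The table $A_v$ on $\F_p^m$ has seven coordinates $R_v$ for the array, and
further coordinates $U_{v,l,i}$. They are meant to satisfy, for all $l$,
\begin{equation}\label{eq:id}
Q_{v,l}\Bigl(z;\bigl(R_{f_j(v)}(z+e_i)\bigr)_{i,j}\Bigr)
=\sum_{i=1}^m U_{v,l,i}(z)\prod_{a\in I}(z_i-a).
\end{equation}
Let $\Gamma:\F_p\to\F_p^m$ be a curve of degree at most $m$ with $\Gamma(i)=e_i$
for $0\le i\le m$. Take $\Omega=\F_p^m$ and $T=\F_p$. The entry $B_v(\omega,z)$
lists vector-valued univariate polynomials: $g$ of degree at most $D$, and
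$g_0,\dots,g_k$ of degree at most $mD$. The test $(v,\omega,z,t)$ checks that
\begin{enumerate}
\item $g(t)=A_v(z+t\omega)$;
\item $g_j(t)=A_{f_j(v)}(z+\Gamma(t))$ for all $j$;
\item \eqref{eq:id} holds at $z$ when $g_j(i)$ is used in place of
$A_{f_j(v)}(z+e_i)$.
\end{enumerate}
There are two shifts, $t\omega$ and $\Gamma(t)$. The coefficients of
\eqref{eq:id} at $z$ are built into the test, so its size is $(\log s)^{O(1)}$.

\step{Completeness:} Fill in the arrays from a satisfying labelling, and extend
them to polynomials $R_v$ of degree less than $h$ in each variable. The left
side of \eqref{eq:id} has degree at most $D$ and vanishes on $I^m$. Divide it
successively by the products $\prod_{a\in I}(z_i-a)$. The remainder has degree
less than $h$ in each variable and vanishes on $I^m$, so it is zero. The
quotients are the $U_{v,l,i}$, of degree at most $D$. Let $B_v$ list the true
restrictions of the tables to the line and the curve.

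\step{Soundness:} Let $\eta=\min\{\delta_0,1/(30(k+1))\}$. Call $v$ \emph{good}
if at most an $\eta$ fraction of its tests reject. For good $v$, check 1 and
Theorem~\ref{thm:ldt} show that $A_v$ is $4\eta$-close to a polynomial map
$\hat A_v$ of degree at most $D$. For other $v$ put $\hat A_v=0$.

Suppose all $f_j(v)$ are good. The point $z+\Gamma(t)$ is uniform, so
$g_j(t)\ne\hat A_{f_j(v)}(z+\Gamma(t))$ with probability at most $5\eta$.
Distinct polynomials of degree at most $mD$ differ on at least half of $\F_p$.
Hence $g_j$ is the restriction of $\hat A_{f_j(v)}$ to the curve for all but a
$10\eta$ fraction of the pairs $(\omega,z)$. By check 3, the maps $\hat A$
satisfy \eqref{eq:id} at a fraction at least $1-\eta-10(k+1)\eta>\frac12$ of the
points $z$. Both sides have degree at most $3D<p/2$, so \eqref{eq:id} holds
identically. The arrays given by $\hat A$ on $I^m$ thus satisfy the equations of
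$v$.

Read the labels from these arrays, choosing arbitrarily where the equations
fail. Then $C_v$ accepts whenever all $f_j(f_{j'}(v))$ are good. If a $\delta$
fraction of all tests reject, at most a $\delta/\eta$ fraction of the vertices
are not good. Each of them affects at most $(k+1)^2$ circuits, because the maps
are injective. \qed

\begin{lemma}\label{lem:const}
A $(k,s)$-network can be faithfully transformed into an $(O(1),O(1))$-network,
in time $|V|^{O(1)}2^{2^{O(s)}}$.
\end{lemma}

\step{Proof.} Again we build a translation verifier and apply
Lemma~\ref{lem:unroll}.

\step{Construction:} Let $\Lambda=\Sigma^{k+1}$, with coordinate projections
$\pi_0,\dots,\pi_k$. Let $Z$ be the space of functions $\Lambda\to\F_2$, and let
$\chi_v\in Z$ indicate the tuples accepted by $C_v$. The tables $A_v$ take
values in $\F_2$. The set $T$ is a singleton and the tables $B_v$ are unused.
Write $\partial_v(\varphi)=A_v(z+\varphi)+A_v(z)$. An element of $\Omega$
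consists of $\varphi,\psi\in Z$ and a function $\rho:\Sigma\to\F_2$. The test
checks that
\begin{gather*}
\partial_v(\varphi)+\partial_v(\psi)=\partial_v(\varphi+\psi),\qquad
\partial_v(\varphi)\,\partial_v(\psi)=\partial_v(\varphi\psi),\qquad
\partial_v(\chi_v)=1,\\
\partial_v(\rho\circ\pi_j)=\partial_{f_j(v)}(\rho\circ\pi_0)\quad\text{for all }j.
\end{gather*}
It has constant size and uses $k+7$ shifts.

\step{Completeness:} Let $A_v(\varphi)=\varphi(a)$, where $a\in\Lambda$ lists
the labels of the vertices $f_j(v)$.

\step{Soundness:} Call $v$ good if at most an $\eta=\frac1{30}$ fraction of its
tests reject. For good $v$, fix a $z$ at which the first check fails with
probability at most $\eta$. Theorem~\ref{thm:blr} then shows that $A_v$ is
$\eta$-close to an affine function, with linear part $\lambda_v$ say. So for
each fixed $\varphi$ we have $\partial_v(\varphi)=\lambda_v(\varphi)$ for all
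but a $2\eta$ fraction of $z$.

By the second check, the bilinear form
$\lambda_v(\varphi)\lambda_v(\psi)+\lambda_v(\varphi\psi)$ is nonzero with
probability at most $7\eta<\frac14$. It is therefore zero. By the third check,
$\lambda_v(\chi_v)=1$. Applying the form to indicators of single points shows
that $\lambda_v$ is evaluation at one tuple $a^v$, and $C_v$ accepts $a^v$.

If $f_j(v)$ is also good, then $\rho$ separates $\pi_j(a^v)$ from
$\pi_0(a^{f_j(v)})$ with probability at most $5\eta<\frac12$. So these two
labels are equal. Give each good $v$ the label $\pi_0(a^v)$. Then $C_v$ accepts
whenever all $f_j(v)$ are good, and we conclude as in Lemma~\ref{lem:polylog}.
\qed

\step{Proof of Theorem~\ref{thm:pcp}.} A circuit of size $N$ is a
$(0,N)$-network with one vertex, and its $\unsat$ is $0$ or $1$. Three
applications of Lemma~\ref{lem:polylog} reduce the circuit size to
$(\log\log\log N)^{O(1)}=o(\log\log N)$. Lemma~\ref{lem:const} then runs in
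polynomial time. There are four steps in all, so the number of maps and the gap
remain constant. \qed

\section{Monotone-L-Cycle-Decomposition}

A digraph on a linearly ordered set of nodes is \emph{$K$-monotone} if its arcs
are the pairs $(x,g_c(x))$ for given increasing partial maps $g_1,\dots,g_K$. It
is \emph{$L$-layered} if its nodes are split into layers $0,\dots,L-1$ and each
arc leads from a layer to the next one modulo $L$. It is \emph{balanced} if
in-degree equals out-degree at every node.

\begin{theorem}\label{thm:decomp}
For every $L\ge3$ there are $K$ and $\epsilon'>0$ such that, for balanced
$L$-layered $K$-monotone digraphs $H$, it is \textsc{NP-hard} to distinguish two
cases:
\begin{enumerate}
\item the arcs of $H$ can be partitioned into cycles of length $L$;
\item every family of arc-disjoint cycles of length $L$ misses at least an
$\epsilon'$ fraction of the arcs.
\end{enumerate}
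\end{theorem}

\step{Proof.} We reduce from Theorem~\ref{thm:pcp} through exact cover, using a
variant of Holyer's torus gadget \cite{Holyer}. It suffices to treat $L=3$. For
larger $L$, put $L-3$ new nodes on each arc from layer $2$ to layer $0$.

\step{Construction:} We may assume $f_j(v)\ne v$ for $j\ge1$, since $C_v$ can
read the label of $v$ through $f_0$. The \emph{elements} are the vertices $v$ of
the network, and the triples $(v,j,c)$ with $j\ge1$, $f_j(v)$ defined and
$c\in\Sigma$. For each tuple $a=(a_j)_j$ accepted by $C_v$, form the set
\[
S(v,a)=\{v\}\ \cup\ \{(v,j,a_j):j\ge1\}\ \cup\ \{(u,j,c): j\ge1,\ f_j(u)=v,\ c\ne a_0\}.
\]
The sets chosen by a satisfying labelling partition the elements. Conversely, if
$S(u,a')$ and $S(v,a)$ are disjoint and $f_j(u)=v$, then $a'_j=a_0$. Given
pairwise disjoint sets, label each covered vertex $v$ by the $a_0$ of its set.
Then $C_v$ accepts whenever all $f_j(v)$ are covered. So if
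$\unsat\ge\epsilon$, every disjoint family leaves at least $\epsilon|V|/(k+1)$
vertices uncovered.

Let $M$ be nine times the size of the largest set. For each set $S$ take a copy
of the torus $\mathbb Z_M^2$, with arcs in the directions $(1,0)$, $(0,1)$ and
$(-1,-1)$. Put $(x,y)$ in layer $x+y\bmod 3$. The directed triangles of the
torus are the translates of the \emph{black} triangle $(0,0),(1,0),(1,1)$ and of
the \emph{white} triangle $(0,0),(0,1),(1,1)$. Each arc lies in one triangle of
each colour.

Deleting the three arcs of the displayed black triangle also destroys three
white triangles. Their other arcs form the \emph{hexagon}
\[
(0,0)\to(0,1)\to(1,1)\to(2,1)\to(1,0)\to(0,-1)\to(0,0),
\]
which has no chord. Make $|S|$ such holes, translated by $(9i,0)$ for
$0\le i<|S|$, one for each element of $S$. The result is the \emph{gadget} of
$S$. Its nodes and arcs outside the hexagons are \emph{private}. It has the
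following properties.
\begin{itemize}
\item Its black triangles partition all its arcs, and its white triangles
partition its private arcs.
\item Every private arc has a private end.
\item Its triangles are connected through shared private arcs. This holds in the
full torus, and a route through a hole can be diverted along the ring of
triangles that touch the hexagon from outside.
\end{itemize}

To form $H$, take one directed hexagon for each element, and identify it with
the corresponding hexagon of every gadget whose set contains that element. The
identification follows the displayed order, so it respects layers. The hexagons
and the white triangles partition the arcs, so $H$ is balanced.

Let $v$ \emph{own} the nodes of the hexagons of $v$ and of all $(v,j,c)$, and
the private nodes of all gadgets $S(v,a)$. For $L>3$, a node placed on an arc
has the same owner as the tail of that arc. Each vertex owns a bounded number of
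nodes; number them. Order the nodes of $H$ by owner and then by number. The
owners of the two ends of an arc are related by some $f_j$ or $f_j^{-1}$. The
arcs that share this map and both numbers form an increasing partial map. So $H$
is $K$-monotone for a constant $K$, and it has $O(|V|)$ arcs.

\step{Completeness:} Take the black triangles in the gadgets of an exact cover,
and the white triangles in all other gadgets.

\step{Soundness:} A triangle of $H$ cannot consist of hexagon arcs alone, so it
has a private node. Its two arcs at that node lie in one gadget. The third arc
joins two nodes of that gadget, and by the second property it lies in the gadget
too.

Fix a family of arc-disjoint triangles. If it covers all private arcs of a
gadget, it contains exactly one of the two triangles at each such arc. By
connectivity, it contains either all the black triangles of the gadget and no
white one, or the reverse. Call $v$ \emph{clean} if the hexagon of $v$ and the
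private arcs of all gadgets $S(v,a)$ are covered. Only black triangles cover
hexagon arcs, so a clean $v$ has a gadget $S(v,a)$ that is entirely black. The
sets of entirely black gadgets are pairwise disjoint. Hence, if
$\unsat\ge\epsilon$, at least $\epsilon|V|/(k+1)$ vertices are not clean. Each
of them accounts for a different uncovered arc. \qed

\section{Max-Weight-L-Exchange in markets of infinite rank}

We now prove Theorem~\ref{thm:main}(b). Arcs of $H$ will become pairs, and nodes
of $H$ will become profiles. An exchange cycle may then follow an arc of $H$ and
jump to any lower node before it follows the next arc. The following lemma shows
that the jumps of a short cycle are visible at a coarse scale.

\begin{lemma}\label{lem:zones}
The nodes of a $K$-monotone digraph can be split in polynomial time into a
number of \emph{zones} bounded in terms of $K$ and $L$, with the following
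property. Let $x_i\to y_i$ be arcs for $1\le i\le\ell\le L$, and put
$x_{\ell+1}=x_1$. If for every $i$ the nodes $y_i$ and $x_{i+1}$ lie in the same
zone and $y_i\ge x_{i+1}$, then $y_i=x_{i+1}$ for every $i$.
\end{lemma}

\step{Proof.} Degrees are at most $2K$. So we can colour the nodes greedily with
boundedly many colours, in such a way that distinct nodes at undirected distance
at most $L$ get different colours. Write $x\equiv_j x'$ if every composition of
at most $j$ of the maps $g_c$ is either undefined at both nodes, or sends them
to nodes of the same colour. This includes the empty composition. The zones are
the classes of $\equiv_L$.

Write $y_i=g_{c_i}(x_i)$. Follow the same maps without jumping: put $x'_1=x_1$
and $x'_{i+1}=g_{c_i}(x'_i)$. We claim that $x'_i$ is defined, that
$x'_i\equiv_{L-i+1}x_i$, and that $x'_i\ge x_i$. If this holds for some
$i\le\ell$, then $x'_{i+1}$ is defined, and
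\[
x'_{i+1}\equiv_{L-i}y_i\equiv_{L-i}x_{i+1},\qquad x'_{i+1}\ge y_i\ge x_{i+1}.
\]
This proves the claim. Moreover, $x'_{i+1}>x_{i+1}$ if $x'_i>x_i$ or
$y_i>x_{i+1}$. Finally, $x'_{\ell+1}$ has the colour of $x_1$ and lies within
distance $\ell$ of it. So $x'_{\ell+1}=x_1$, and no inequality was strict. \qed

\step{Proof of Theorem~\ref{thm:main}(b).} Take $\alpha,\beta,\gamma$ and the
profiles $d_i,p_i$ from Lemma~\ref{lem:normal}. Among these profiles every value
is at most $\beta$, and $w(d_i,p_j)=\beta$ implies $i\ge j$.

First let $n>L$, and give pair $i$ the patient $p_i$ and the donor $d_{i-1}$,
where $d_0$ means $d_n$. The cycle $n\to n-1\to\dots\to1\to n$ has weight
$\beta n$. An arc of weight $\beta$ out of a pair $i\ge2$ leads to a smaller
index, so every cycle of such arcs contains pair $1$. An exchange of weight
$\beta n$ must therefore be a single cycle of length $n$. Hence
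$\OPT_L<\OPT_\infty$.

For hardness, we reduce from Theorem~\ref{thm:decomp}.

\step{Construction:} Let $H$ have $n$ arcs. Number its zones $1,\dots,J$ in any
order. Sort the nodes by zone, and within a zone by their given order. Let
$\pos(x)$ be the position of $x$ in this list. For each arc $e=(x_e,y_e)$ create
a pair with patient $p_{\pos(x_e)}$ and donor $d_{\pos(y_e)}$. The graph of this
pool is computed from $H$ and the three constants $\alpha,\beta,\gamma$. We use
only that its weights are at most $\beta$ and that, for $e\ne e'$,
\begin{equation}\label{eq:sandwich}
y_e=x_{e'}\ \Longrightarrow\ w(e,e')=\beta\ \Longrightarrow\ \pos(y_e)\ge\pos(x_{e'}).
\end{equation}

\step{Completeness:} A partition of $H$ into cycles of length $L$ gives an
$L$-exchange of weight $\beta n$.

\step{Soundness:} Take an $L$-exchange of weight $\beta n-u$. Weights are
integers, so at most $u$ pairs are uncovered or give along an arc of weight less
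than $\beta$. Discard the cycles that contain such an arc. At most $Lu$ pairs
are now uncovered.

For a remaining exchange arc $e\to e'$, call $\zone(y_e)-\zone(x_{e'})$ its
\emph{drop}. By \eqref{eq:sandwich}, drops are nonnegative integers. Their sum
is
\[
\sum_{e\text{ covered}}\bigl(\zone(y_e)-\zone(x_e)\bigr)
=-\sum_{e\text{ uncovered}}\bigl(\zone(y_e)-\zone(x_e)\bigr)\le JLu,
\]
where the equality holds because $H$ is balanced. Discard the at most $JLu$
cycles that have a positive drop. By \eqref{eq:sandwich} and
Lemma~\ref{lem:zones}, every remaining cycle is a closed walk in $H$ of length
at most $L$. As $H$ is $L$-layered, it is a cycle of length $L$. These cycles
are arc-disjoint and miss at most $(L+JL^2)u$ arcs.

\step{Inapproximability ratio:} Put $\epsilon_L=\epsilon'/(L+JL^2)$, with $J$
replaced by its upper bound. This depends only on $L$. It is \textsc{NP-hard} to
distinguish $\OPT_L=\beta n$ from $\OPT_L\le(\beta-\epsilon_L)n$, and
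$\beta/(\beta-\epsilon_L)>1+\epsilon_L/W$. \qed

In the \emph{liver market}, a profile consists of a blood type and a size, which
is an arbitrary positive integer. A donor is compatible with a patient if their
blood types are compatible and the donor's size is at least the patient's
(compare \cite{ESU}).

\begin{corollary}\label{cor:liver}
For every $L\ge3$, \textsc{Max-Size-$L$-Exchange} in the liver market is
\textsc{NP-hard} to approximate within some constant factor greater than one.
This holds even if only blood types A and B occur and every donor is
incompatible with his or her own patient.
\end{corollary}

\step{Proof.} Refine the zones so that each lies in one layer;
Lemma~\ref{lem:zones} remains true. Number them so that the zones of layer $i+1$
precede those of layer $i$, for $1\le i\le L-2$. Give node $x$ the size
$\pos(x)$, with blood type A in layer $0$ and blood type B elsewhere. Pair $e$
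takes its patient profile from $x_e$ and its donor profile from $y_e$. Then
\eqref{eq:sandwich} holds with $\beta=1$, so the proof above applies. If $e$
touches layer $0$, its two blood types differ. Otherwise its donor is too small
for its patient. \qed

\section{An algorithm for markets of finite rank}

Throughout this section $G$ is a graph on $n$ vertices, with weights in
$\{0,\dots,W\}$ and rank at most $r$. Together with Lemma~\ref{lem:graphrank},
the following theorem gives Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:alg}
In $G$ we have $\OPT_L=\OPT_\infty$ for all $L\ge W2^r$. Given $G$, $r$ and any
$L$, an optimal $L$-exchange can be found in time $f(r,W)\,n^3$ for a computable
function $f$.
\end{theorem}

\subsection{Short cycles suffice}

A cycle of length at least $W2^r$ has $2^r$ arcs $u_i\to v_i$ of one weight
$\theta$. Suppose that for all $i\ne j$, one of $w(u_i,v_j)$ and $w(u_j,v_i)$ is
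less than $\theta$. Orient each pair of indices as $i\to j$ so that
$w(u_i,v_j)<\theta$. A tournament on $2^r$ vertices contains a transitive
subtournament on $r+1$ vertices, and this would be a staircase of length $r+1$.

So there are $i\ne j$ for which both weights are at least $\theta$. Replace the
two arcs by $u_i\to v_j$ and $u_j\to v_i$. This splits the cycle in two and
loses no weight. Both parts have length at least $2$, since $G$ has no loops.
Repeating the step proves the first claim of Theorem~\ref{thm:alg}.

From now on we assume $L\le W2^r$. The word \emph{bounded} will mean bounded by
a computable function of $r$ and $W$.

\subsection{Exact optimization via local search}

Fix an $L$-exchange $\mathcal C$. Its \emph{blocks} are its cycles, each written
as a tuple $B=(B_1,\dots,B_\ell)$, and its uncovered vertices, each written as a
tuple of length $1$. The \emph{shape} of a block is its length together with its
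sequence of arc weights. A \emph{class} is a nonempty set of blocks of one
shape.

A \emph{demand} on a block $B$ is a condition $w(B_i,u)\ge\theta$ or
$w(u,B_i)\ge\theta$, for a position $i$, a vertex $u$ and a level
$\theta\in\{1,\dots,W\}$. For a class $\mathcal K$, let $\Dem(\mathcal K)$ be
the set of demands met by at least one of its blocks.

\begin{definition}
A class $\mathcal K$ is \emph{$g$-rich} if every set of at most $g$ demands from
$\Dem(\mathcal K)$ is met simultaneously by more than $g$ blocks of
$\mathcal K$.
\end{definition}

The blocks of a rich class may all have different neighbourhoods. Still, for the
purpose of a few demands, the class behaves like many copies of a single block
that has all their neighbours. As in strong regularity lemmas \cite{AFKS}, we
need the richness to be large compared with the number of classes.

\begin{lemma}\label{lem:partition}
Let $g$ be a computable increasing function on the positive integers. The blocks
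can be partitioned into $m$ classes, each of which is a single block or is
$g(m)$-rich. The number $m$ is at most a bound computable from $r$, $W$ and $g$.
\end{lemma}

\step{Proof.} First consider classes
$\mathcal K_0\supset\dots\supset\mathcal K_t$ along which $\Dem$ strictly
decreases. For each $j\ge1$ choose a demand in
$\Dem(\mathcal K_{j-1})\setminus\Dem(\mathcal K_j)$, and a block
$B^j\in\mathcal K_{j-1}$ that meets it. Every later block $B^{j'}$ lies in
$\mathcal K_j$ and fails this demand. The chosen demands with a given position,
direction and level thus form a staircase with their blocks, in forward or
reverse order. Hence $t\le2LWr$.

Start with the partition by shape, and give its classes depth $0$. Let $m$ be the
current number of classes. Suppose some class with more than one block is not
$g(m)$-rich. Take at most $g(m)$ of its demands that are met simultaneously by
at most $g(m)$ of its blocks. Make each of those blocks a class of its own.
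Group the other blocks by the first demand they fail. These groups have strictly
smaller $\Dem$, and we give them the next depth. Repeat for as long as possible.

Depths never exceed $2LWr$. Let $n_i$ count the classes of depth $i$ with more
than one block. Each step decreases the vector $(n_0,\dots,n_{2LWr})$
lexicographically. A step also adds at most $2g(m)$ classes, so after $j$ steps
the number of classes is at most a computable function of $j$, $r$ and $W$. The
lexicographically decreasing sequences of vectors that obey these bounds form a
finitely branching tree with no infinite branch. By K\H{o}nig's lemma the tree
is finite, and its height can be found by exhaustive search. This bounds the
number of steps, and hence $m$. \qed

A \emph{plan} describes an improvement without naming the blocks involved. It
has a list of \emph{slots}, each with a shape. A slot $a$ of length $\ell$ has
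positions $(a,1),\dots,(a,\ell)$. The plan specifies disjoint cycles of lengths
between $2$ and $L$ on these positions, and a level for each of their arcs. The
sum of the levels must exceed the total weight of the shapes.

A \emph{realization} puts distinct blocks of the right shapes into the slots, so
that every planned arc has weight at least its level. Replacing these blocks by
the planned cycles gives a heavier $L$-exchange.

\begin{lemma}\label{lem:local}
If $\mathcal C$ is not optimal, then some plan with a bounded number of slots
has a realization.
\end{lemma}

\step{Proof.} Put $s(m)=(2mL^2+1)^{mL}$, and apply Lemma~\ref{lem:partition}
with $g(m)=2L\,s(m)$. Let $m$ be the resulting number of classes, and let
$s=s(m)$. The \emph{type} of a vertex is the class of its block together with
its position in that block. There are at most $mL$ types.

\step{A small plan:} We use the Steinitz lemma in the manner of \cite{EW}. Let
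$\mathcal C'$ be a heavier $L$-exchange. To each block of $\mathcal C$ assign
the vector that counts its vertices by type. To each block of $\mathcal C'$
assign the negative of the corresponding vector. These vectors have sum zero and
maximum norm at most $L$.

By Theorem~\ref{thm:steinitz}, any zero-sum family of these vectors can be
ordered so that its partial sums take at most $s$ values. If the family has more
than $s$ members, two partial sums coincide, and it splits into two smaller
zero-sum families. So all the blocks can be divided into zero-sum families of
size at most $s$. In one of them, the blocks of $\mathcal C'$ are heavier in
total than the blocks of $\mathcal C$.

Create a slot for each block of $\mathcal C$ in this family, and mark it with
the class of that block. Since the family has sum zero, there is a
type-preserving bijection from the vertices of its $\mathcal C'$-blocks to the
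positions of the slots. Carry the $\mathcal C'$-cycles over by this bijection,
with their arc weights as levels. This gives a plan.

A \emph{witness} for a planned arc is an arc of $G$ whose ends have the same
types and whose weight is at least the level. Every planned arc has a witness,
namely the arc of $\mathcal C'$ that it came from. Also, a class consisting of
one block marks at most one slot.

\step{Separating the ends of arcs:} Richness says nothing about arcs inside a
block, so we remove these from the plan. Let $a$ be a slot of length $\ell\ge2$
marked with a rich class. Replace it by $\ell$ slots $a_1,\dots,a_\ell$ with the
same mark, indexed modulo $\ell$. Let $(a_i,i)$ take over the role of $(a,i)$.
For each $j=1,\dots,\ell-1$, add the cycle
\[
(a_{1+j},1)\to(a_{2+j},2)\to\dots\to(a_{\ell+j},\ell)\to(a_{1+j},1),
\]
with levels given by the shape. Any block of the class supplies witnesses for
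the new arcs. The sum of the levels and the total weight of the shapes grow by
the same amount, so we still have a plan. After doing this once for each such
original slot, there are at most $Ls$ slots. No planned arc now has both ends in
one slot of a rich class.

\step{Filling the slots:} We keep a witness for every planned arc. We require
that, at each filled slot, its end is the vertex actually placed there. First
fill the slots marked with single-block classes. Each of their types has only
one vertex, so the requirement holds.

Fill the other slots one at a time. Let $a$ be the next one, marked with
$\mathcal K$. At most $2L$ planned arcs touch $a$, and each has its far end in
another slot. The far ends of their witnesses define at most $2L$ demands. These
belong to $\Dem(\mathcal K)$, as the near ends show. By richness, more than $Ls$
blocks of $\mathcal K$ meet all of them, so one such block is still unused. Put
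it into $a$, and move the near ends of the witnesses to its vertices. They
remain witnesses, and their far ends have not moved.

When all slots are filled, each witness is the arc that the plan asks for. \qed

\subsection{Finding an improvement via representative sets}

Lemma~\ref{lem:local} already gives a polynomial algorithm for fixed $r$ and
$W$. To make the exponent independent of them, we use the progressive
exploration idea of \cite{FPST}.

\begin{lemma}\label{lem:search}
For a plan with a bounded number of slots, we can find a realization or decide
that there is none in time $O(n^2)$, with a bounded hidden constant.
\end{lemma}

\step{Proof.} A \emph{candidate} for slot $a$ is a block of the right shape that
provides the planned arcs inside $a$. A \emph{context} for $a$ consists of the
following conditions. For each planned arc between $a$ and another slot, it
names a vertex as the far end, which gives a demand. For each other slot, it
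names a block to be avoided. The number of conditions is bounded. A candidate
\emph{fits} a context if it satisfies all of them.

Build a list $R_a$, starting from the empty list. While some context is fitted
by a candidate but by no member of $R_a$, append that candidate. For $i<j$, the
$i$-th member violates some condition of the $j$-th context. Colour $\{i,j\}$ by
the index of that condition. A monochromatic set for a demand gives a staircase,
so it has size at most $r$. A monochromatic set for an avoided block has size at
most $2$, because the members are distinct. By Ramsey's theorem, $|R_a|$ is
bounded.

Each round takes time $O(n^2)$. For each candidate $B$ and each condition, run
through the at most $n$ choices of that condition that $B$ satisfies. Record
which subset of $R_a$ each choice excludes. A suitable context for $B$ exists
exactly if one recorded subset per condition can be chosen so as to cover $R_a$.
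This is a question of bounded size.

In any realization, the other slots define a context for $a$ that the block in
$a$ fits. So that block can be replaced by a member of $R_a$. Doing this for
each slot in turn shows that it suffices to try the boundedly many choices from
the lists. \qed

\step{Proof of Theorem~\ref{thm:alg}.} Start with the empty exchange. There are
boundedly many plans of the size given by Lemma~\ref{lem:local}. Apply
Lemma~\ref{lem:search} to each. If one has a realization, improve the exchange
and repeat. Otherwise the exchange is optimal. Each improvement gains at least
$1$, so there are at most $Wn$ of them. \qed

In the \emph{antigen market}, a donor has a blood type and a set of antigens. A
patient has a blood type and a set of unacceptable antigens. They are compatible
if the blood types are compatible and the two sets are disjoint. The universe of
antigens is unlimited.

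\begin{corollary}\label{cor:kidney}
Consider pools of the antigen market in which every donor has at most $a$
antigens, and all but $h$ patients have at most $b$ unacceptable antigens. For
every $L$, \textsc{Max-Size-$L$-Exchange} on these pools can be solved exactly
in time $f'(a,b,h)\,n^3$, where $f'$ is computable.
\end{corollary}

\step{Proof.} Take a staircase of profiles that obey the bounds $a$ and $b$. For
at least a quarter of its indices, the donors have the same blood type. Among
these indices, every donor is blood-compatible with every patient. So the
donors' sets $X_i$ and the patients' sets $Y_i$ satisfy $X_i\cap Y_i=\emptyset$,
and $X_i\cap Y_j\ne\emptyset$ for $i<j$. The skew Bollob\'as theorem
\cite{Frankl} states that such a sequence, with $|X_i|\le a$ and $|Y_i|\le b$,
has length at most $\binom{a+b}{a}$.

A staircase in the graph of the pool uses each exceptional patient at most once.
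By the proof of Lemma~\ref{lem:graphrank}, the graph has rank at most
$h+8\binom{a+b}{a}$. Now apply Theorem~\ref{thm:alg}. \qed

\section{Conclusion and future work}

For markets with bounded integer values, the triangular rank decides both
whether short cycles suffice and whether clearing is tractable.
Table~\ref{tab:summary} lists some unweighted examples. For the third row, give
donor $i$ only antigen $i$, and let patient $j$ reject all antigens below $j$.
This produces staircases of every length.

\begin{table}[h]
\centering
\caption{\label{tab:summary}\textsc{Max-Size-$L$-Exchange} for $L\ge3$. ``Hard''
means \textsc{NP-hard} to approximate within some constant factor greater than
one.}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Compatibility rule & Rank & Complexity & Source\\
\hline\hline
Finitely many types & finite & polynomial & \cite{DKPS}\\
Bounded antigen lists, unlimited universe & finite & polynomial & Corollary~\ref{cor:kidney}\\
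Unbounded lists of unacceptable antigens & infinite & hard & \cite{BMR,LTWZ} for $L=3$\\
Size comparison alone & infinite & hard & Theorem~\ref{thm:main}(b)\\
Blood type and size, incompatible pairs only & infinite & hard & Corollary~\ref{cor:liver}\\
\hline
Any rule & finite & polynomial & Theorem~\ref{thm:main}(a)\\
Any rule & infinite & hard & Theorem~\ref{thm:main}(b)\\
\hline
\end{tabular}
\end{table}

Three questions remain open. First, our bound on the size of an improvement
comes from K\H{o}nig's lemma, and the true bound may be far smaller. Second, the
hard markets may divide further when $L$ grows. We do not know which of them
admit an approximation ratio independent of $L$. Third, it would be useful to
extend the classification to chains and to unbounded patient priorities.

\end{document}
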